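# Logarithmic Rates for Stochastic Residual Minimizers beyond the Strict Upper Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global training with the quadratic stochastic residual of Zhao and Long when the principal coefficient exceeds the sampling covariance. Sampling is by Brownian motion from the origin, and the solution is smooth with bounded derivatives. For $u_t+A:D^2u+s=0$, with $A$ constant and positive definite with largest eigenvalue $c>1$, set $\beta=\frac2\pi\arcsin\frac1{2c-1}$. Assume a nondegeneracy condition on the Taylor expansion of $u$ at the starting point. Then, for small time steps $h$, every output whose population loss is within a small multiple of $h(\log 1/h)^{-\beta}$ of the infimum has grid Hessian error of exact order $(\log 1/h)^{-\beta}$. This remains true over tanh networks of unrestricted width and under any sufficiently large regularity budget. For $u_t+\frac32u_{xx}=0$ with terminal value $\sin x$, the rate is $(\log 1/h)^{-1/3}$. For the same linear equations we find the optimal stability modulus under an energy bound, and a sharp grid estimate that needs no budget. For smooth fully nonlinear operators with lower ellipticity constant above one and symbol-type derivative bounds, nondegeneracy forces an error of at least $(\log 1/h)^{-8}$ for sufficiently accurate minimizers.

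**Key words.** stochastic residual methods, fully nonlinear parabolic equations, lower bounds, logarithmic stability, population loss

**MSC codes.** 65M12, 65M15, 65M75, 35K55, 68T07

## 1. Introduction

Many neural solvers for high-dimensional parabolic equations measure their loss along a sampling diffusion. Examples are the Deep BSDE method [4], its second-order extension [2] and deep backward dynamic programming [6]. As for physics-informed neural networks [11], a small loss yields a small error only through a stability estimate. For equations nonlinear in the Hessian, the principal coefficient depends on the unknown solution, so the sampling covariance cannot generally be matched to it.

Park and Tu [12] showed that the one-step Euler–Maruyama loss has a bias that persists as the time step $h$ tends to zero. Zhao and Long [14] remove this bias by a quadratic Taylor correction. Under a regularity budget on the outputs, their root loss is within $O(h^{1/2})$ of the continuous one. The companion estimates [10] then give errors of order $h^{1/2}$ for outputs with loss $O(h)$. This applies, for example, to linear equations whose principal matrix lies strictly below the sampling covariance, a condition called the *strict upper gap*.

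Beyond the gap, these results give a smaller power of $h$, provided the outputs also stay in a fixed Hölder ball. The experiments in [14] include this regime. That paper leaves open both the regularity of trained outputs and grid stability without a budget. The closest negative results are [10, Example 5.7], which excludes Lipschitz stability beyond the gap, and [14, Remark 4.8], which shows sharpness of $h^{1/2}$ using a function that vanishes on the grid. Neither excludes an algebraic rate or determines the grid error of a minimizer.

We show that beyond the gap the minimizers themselves can have no algebraic rate. We assume Brownian sampling from the origin and a smooth solution with bounded derivatives. Section 2 gives the setting, and Section 3 establishes three results.

*(i) The exact rate of minimizers.* Consider a linear equation whose constant, positive definite principal matrix has largest eigenvalue $c>1$. Under a nondegeneracy condition, sufficiently accurate minimizers of the population loss have grid error of exact order
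$$
(\log 1/h)^{-\beta},\qquad \beta=\frac2\pi\arcsin\frac1{2c-1}.
$$
Without a source term, the condition is simply $D^3u(0,0)\ne0$. Imposing the budget of [14] with any sufficiently large constant does not change the rate.

*(ii) Optimal stability.* For the same equations, the worst error among functions with bounded energy and root loss at most $\varepsilon$ has order $(\log 1/\varepsilon)^{-\beta/2}$. We also prove a sharp grid analogue without a budget. In this regime, it shows how far the discrete stability question in [14, Section 6] can be answered.

*(iii) Fully nonlinear equations.* For a class of smooth operators with lower ellipticity constant above one, nondegeneracy gives the lower bound $(\log 1/h)^{-8}$. The class contains the test operator of [14] with parameters $(1.25,0.15)$. Appendix A contains this construction and an auxiliary solvability lemma.

The quadratic correction leaves a third-derivative penalty of size $h$ in the loss. Beyond the gap, a perturbation concentrated near $t=0$ can reduce this penalty at a negligible cost in residual.

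The tools have classical origins. Logarithmic continuity under an a priori bound goes back to John [7], and logarithmic rates are familiar in regularization theory [5]. We use the Segal–Bargmann transform [1] and a Gaussian-weight commutator argument of the kind used in [3]. Continuation of smallness in a sector is standard; see [9, Lemma 5.3] for a recent version. Our contour integrals follow the approach of Rosenbloom and Widder [13] to null temperatures.

## 2. Problem setting and stochastic residuals

Let $W$ be a standard Brownian motion in $\mathbb R^d$ with $W_0=0$. Write $\mu_t=\mathrm N(0,tI)$, $\nu=dt\,\mu_t(dx)$ on $(0,1)\times\mathbb R^d$, and
$$
P_tf(x)=\mathbb Ef(x+W_t),\qquad \mathcal G=\partial_t+\tfrac12\Delta .
$$
The subscripts $\mu_t$ and $\nu$ indicate $L^2$ norms and inner products. Tensor norms are Frobenius norms, and $J^2v=(v,Dv,D^2v)$ carries the Euclidean norm. We consider
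$$
\mathcal R(u):=u_t+F(D^2u)+s(t,x)=0,\qquad u(1,\cdot)=g. \tag{2.1}
$$
Throughout, $F$ is smooth and Lipschitz, and $u\in C_b^\infty([0,1]\times\mathbb R^d)$ is a fixed solution.

### 2.1. Losses and the regularity budget

We use the definitions of [14]. Let $h=1/N$, $t_i=ih$, $X_i=W_{t_i}$ and $\Delta W_i=X_{i+1}-X_i$. Fix $\varpi\in[0,1]$ and $\lambda_T>0$. A sequence of layers $V=(V_0,\dots,V_N)$ is *admissible* if $V_i\in C^2(\mathbb R^d)$ and $J^2V_i\in L^2(\mu_{t_i})$. With $\mathscr H_i=F(D^2V_i(X_i))+s(t_i,X_i)$, its quadratic residual is
$$
\begin{aligned}
Z_i(V)={}&V_{i+1}(X_{i+1})-V_i(X_i)-DV_i(X_i)\cdot\Delta W_i\\
&-\tfrac12D^2V_i(X_i):\Delta W_i\Delta W_i^\top
+h\big[(1-\varpi)\mathscr H_i+\varpi\mathscr H_{i+1}\big].
\end{aligned}
$$
A space–time function $v$ has layers $v(t_i,\cdot)$. The discrete and continuous losses are
$$
\mathcal L_h(V)=\frac1h\sum_{i<N}\mathbb EZ_i(V)^2+\lambda_T\|V_N-g\|^2_{H^1(\mu_1)},\qquad
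\mathcal L(v)=\|\mathcal R(v)\|_\nu^2+\lambda_T\|v(1)-g\|^2_{H^1(\mu_1)}.
$$
The grid norm, graph norm and energy are
$$
\|f\|_{\nu,h}^2=h\sum_{i<N}\|f_i\|_{\mu_{t_i}}^2,\qquad
\|v\|_{\mathbb X_\nu}^2=\|J^2v\|_\nu^2+\|v_t\|_\nu^2,\qquad
E(v)=\|v\|_{\mathbb X_\nu}+\|Dv\|_{\mathbb X_\nu}.
$$

The budget requires a bound, uniform in $h$, on
$$
\mathfrak E_h(v)^2=E(v)^2+h^{-1}\big[\omega_h(D^2v)+A_h(v)\big].
$$
Here $\omega_h(f)=\sum_{i<N}\sum_{j\in\{i,i+1\}}\int_{t_i}^{t_{i+1}}\mathbb E|f(t,W_t)-f(t_j,X_j)|^2dt$. The quantity $A_h(v)$ is the squared $L^2(dt\,d\mathbb P)$ distance from $\mathcal R(v)(t,W_t)$ to the adapted step processes on the grid.

Call $v$ *regular* if the derivatives $\partial_t^jD^kv$ with $2j+k\le5$ are continuous and
$$
M(v):=\max_{2j+k\le5}\ \sup_{0\le t\le1}\|\partial_t^jD^kv(t)\|_{\mu_t}<\infty .
$$
For such $v$, Itô's formula gives $\omega_h(D^2v)\le2h\|D^3v\|_\nu^2+2h^2\|\mathcal GD^2v\|_\nu^2$. Hence
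$$
\mathfrak E_h(v)^2\le3E(v)^2+2h\|\mathcal GD^2v\|_\nu^2+h^{-1}\|\mathcal R(v)\|_\nu^2. \tag{2.2}
$$

### 2.2. Equations beyond the strict upper gap

For Brownian sampling, the strict upper gap asks that $F_\Gamma\preceq\chi I$ for some $\chi<1$. We consider two classes that violate it.

**Assumption 2.1 (Linear equations).** $F(\Gamma)=A:\Gamma$, where $A$ is constant, symmetric and positive definite, with largest eigenvalue $c>1$.

Under this assumption set
$$
b=c-\tfrac12,\qquad \alpha=\arcsin\frac1{2b},\qquad \beta=\frac{2\alpha}\pi\in(0,1),\qquad \tau_h=(\log 1/h)^{-\beta}.
$$
After a rotation, $A-\frac12I=\operatorname{diag}(b_1,\dots,b_d)$ with $b_1=b$. Since $b_j>-\frac12$, all $|b_j|\le b$.

**Assumption 2.2 (Nonlinear equations).** There are $1<\lambda\le\Lambda$ with $\lambda I\preceq F_\Gamma\preceq\Lambda I$. Moreover, $|D^kF(\Gamma)|\le C_k(1+|\Gamma|)^{1-k}$ for every $k\ge1$.

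The operator $c\operatorname{tr}\Gamma+\rho(\sqrt{0.01+|\Gamma|^2}-0.1)$ tested in [14] satisfies this assumption when $\rho\ge0$ and $c-\rho>1$.

The penalty left by the quadratic correction involves the operators
$$
\mathcal K=(1-\varpi)\partial_t+\tfrac12\Delta,\qquad
\mathcal Bv=(D\mathcal Kv,\ 6^{-1/2}D^3v).
$$
Put $K=\frac12I-(1-\varpi)F_\Gamma(D^2u(0,0))$.

**Assumption 2.3 (Nondegeneracy).** The cubic form
$$
\Theta(\xi)=\tfrac16D^3u(0,0):\xi^{\otimes3}+\big(D\mathcal Ku(0,0)\cdot\xi\big)\,\xi^\top K\xi
$$
is not identically zero.

If $\varpi=1$ or $Ds(0,0)=0$, this is equivalent to $D^3u(0,0)\ne0$. Indeed, differentiating (2.1) then gives $D_j\mathcal Ku=K:D^2D_ju$ at the origin, so that $\Theta(D)u(0,0)=|\mathcal Bu(0,0)|^2$.

## 3. Population error analysis

Constants may depend on $d,F,u,\varpi$ and $\lambda_T$, but never on $h$ or on the layers. We write $\asymp$ for two-sided bounds with such constants. All statements concern sufficiently small $h$ and $\varepsilon$.

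### 3.1. Main results

The exact solution does not minimize the discrete loss, and outputs that improve on it sufficiently have a logarithmic error.

**Theorem 3.1 (Exact rate).** *Under Assumptions 2.1 and 2.3, there are $\delta,C>0$ with the following properties.*

1. *There is a regular $v_h$ with $v_h(1)=g$, $\mathfrak E_h(v_h)\le C$ and $\mathcal L_h(v_h)\le\mathcal L_h(u)-2\delta h\tau_h$.*
2. *Every admissible $V$ with $\mathcal L_h(V)\le\mathcal L_h(u)-\delta h\tau_h$ satisfies*
$$
C^{-1}\tau_h\le\|D^2(V-u)\|_{\nu,h}\le\|J^2(V-u)\|_{\nu,h}\le C\tau_h. \tag{3.1}
$$

A loss of order $h$ guarantees only the square root of this rate.

**Theorem 3.2 (Optimal stability).** *Under Assumption 2.1,*
$$
\sup\big\{\|v-u\|_{\mathbb X_\nu}:\ E(v-u)\le1,\ \mathcal L(v)\le\varepsilon^2\big\}\asymp(\log1/\varepsilon)^{-\beta/2}. \tag{3.2}
$$
*Every admissible $V$ satisfies*
$$
\|J^2(V-u)\|_{\nu,h}^2\le C\tau_h\big(1+h^{-1}\mathcal L_h(V)\big). \tag{3.3}
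$$
*Conversely, there are regular $v_h$ with $v_h(1)=g$, $\mathfrak E_h(v_h)\le C$, $\mathcal L_h(v_h)\le Ch$ and $\|D^2(v_h-u)\|_{\nu,h}^2\ge\tau_h/C$.*

**Theorem 3.3 (Nonlinear lower bound).** *Under Assumptions 2.2 and 2.3, Theorem 3.1 holds with $\tau_h$ replaced by $(\log1/h)^{-7}$ and with (3.1) replaced by*
$$
\|D^2(V-u)\|_{\nu,h}\ge(\log1/h)^{-8}. \tag{3.4}
$$

**Corollary 3.4 (Near-minimizers).** *Let $\mathcal M_h$ be the class of all admissible layers, or the class of two-hidden-layer tanh network outputs of arbitrary width. The network outputs may have the soft form $\mathcal N$ or the hard form $tg+(1-t)\mathcal N$. Either class may be restricted to space–time outputs with $\mathfrak E_h\le M_0$, for any sufficiently large fixed $M_0$. Suppose that*
$$
\mathcal L_h(V)\le\inf_{\mathcal M_h}\mathcal L_h+\delta h\tau_h,\qquad V\in\mathcal M_h .
$$
*Then (3.1) holds in the setting of Theorem 3.1, and (3.4) holds in the setting of Theorem 3.3.*

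In particular, a population optimization error of order $h^{1+\eta}$, with $\eta>0$, suffices. The solution $u=e^{-3(1-t)/2}\sin x$ of $u_t+\frac32u_{xx}=0$ is nondegenerate, and there $\beta=1/3$. For the coefficient $c=5$ in the translation test of [14], $\beta\approx0.071$.

**Remark 3.5.** Under the budget, grid and occupation norms of the Hessian error differ by $O(h^{1/2})$. Comparison with the algebraic rate in [14] therefore shows that budgeted near-minimizers leave every bounded parabolic $C^{1+\gamma/2,2+\gamma}$ ball. Thus the additional Hölder hypothesis in that rate cannot be dropped.

The normalized backward-regression excess loss of [14] is at most $\mathcal L_h$. Hence the last assertion of Theorem 3.2 also shows that the budget and an excess loss of order $h$ imply no algebraic rate.

### 3.2. Expansions of the loss

Define the Hermite tensors $\mathsf H_k$ of $\Delta W_i$ by
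$$
e^{\xi\cdot\Delta W_i-h|\xi|^2/2}=\sum_{k\ge0}\frac1{k!}\,\xi^{\otimes k}:\mathsf H_k .
$$
Different orders are orthogonal, and $\mathbb E(T:\mathsf H_k)^2=k!\,h^k|T|^2$ for symmetric $T$. For regular $v$, set
$$
Z_i^\circ(v)=hD\mathcal Kv(t_i,X_i)\cdot\Delta W_i+\tfrac16D^3v(t_i,X_i):\mathsf H_3 .
$$

**Lemma 3.6.** *Let $v$ be regular with $v(1)=g$, and put $r=\sup_t\|\mathcal R(v)(t)\|_{\mu_t}$. Then*
$$
\|Z_i(v)-Z_i^\circ(v)\|_{L^2}\le hr+Ch^2M(v),\qquad
\big|\sqrt{\mathcal L_h(v)}-\sqrt h\,\|\mathcal Bv\|_\nu\big|\le r+ChM(v). \tag{3.5}
$$
*In particular, $\mathcal L_h(u)\le Ch$.*

*Proof.* Iterate Itô's formula until each remaining integrand has parabolic order four or five. With derivatives on the right evaluated at $(t_i,X_i)$,
$$
\begin{aligned}
v(t_{i+1},X_{i+1})={}&v+h\mathcal Gv+D(v+h\mathcal Gv)\cdot\Delta W_i\\
&+\tfrac12D^2v:\mathsf H_2+\tfrac16D^3v:\mathsf H_3+O_{L^2}(h^2M(v)),\\
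v_t(t_{i+1},X_{i+1})={}&v_t+Dv_t\cdot\Delta W_i+O_{L^2}(hM(v)).
\end{aligned}
$$
Substituting these expansions and $F(D^2v)+s=\mathcal R(v)-v_t$ into $Z_i(v)$ gives the first bound.

Orthogonality gives $h^{-1}\sum_i\mathbb EZ_i^\circ(v)^2=h\|\mathcal Bv\|_{\nu,h}^2$. For every derivative $f$ of $v$ of parabolic order at most three, Itô's formula on each cell gives
$$
\big|\|f\|_{\nu,h}-\|f\|_\nu\big|\le C\sqrt h\,M(v). \tag{3.6}
$$
The triangle inequality now proves the second bound. ∎

Next fix any admissible $V$ and set
$$
e_i=V_i-u(t_i),\qquad n_i=F(D^2V_i)-F(D^2u(t_i)),\qquad y_i=e_i+h\varpi n_i,
$$
$$
\bar y_i=P_hy_{i+1},\qquad r_i=h^{-1}(\bar y_i-e_i)-\tfrac12\Delta e_i+(1-\varpi)n_i .
$$
Unlabelled norms and inner products of functions with index $i$ are taken in $L^2(\mu_{t_i})$. Conditionally on $X_i$, we have the Hermite expansion $y_{i+1}(X_{i+1})=\sum_kD^k\bar y_i(X_i):\mathsf H_k/k!$. Therefore
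$$
\begin{aligned}
\rho_i^2&:=h^{-2}\mathbb E|Z_i(V)-Z_i(u)|^2\\
&=\|r_i\|^2+\frac1h\|D(\bar y_i-e_i)\|^2+\frac12\|D^2(\bar y_i-e_i)\|^2+\sum_{k\ge3}\frac{h^{k-2}}{k!}\|D^k\bar y_i\|^2 .
\end{aligned}\tag{3.7}
$$
Define
$$
q^2=h\sum_{i<N}\rho_i^2+\lambda_T\|e_N\|_{H^1(\mu_1)}^2,\qquad m_i=|\mathbb ED^3\bar y_i(X_i)| .
$$
By the triangle inequality and Lemma 3.6,
$$
q^2\le2\mathcal L_h(V)+Ch. \tag{3.8}
$$

**Lemma 3.7.** *There are numbers $\Pi_i$, $1\le i<N$, such that*
$$
\mathcal L_h(V)-\mathcal L_h(u)=q^2+2h^2\sum_{i=1}^{N-1}\Pi_i+O(hq), \tag{3.9}
$$
$$
|\Pi_i|\le Ct_i^{-1/2}\big(\|D^2e_i\|+\rho_i\big). \tag{3.10}
$$
*Under Assumption 2.1, they also satisfy*
$$
|\Pi_i|\le C\big(m_i+\|D^2e_i\|+t_i^{-1/2}\rho_i\big). \tag{3.11}
$$

*Proof.* The left side of (3.9) equals $q^2+2h^{-1}\sum_i\mathbb E[Z_i(u)(Z_i(V)-Z_i(u))]$. By (3.5), replacing the first factor by $Z_i^\circ(u)$ costs $O(hq)$. The term $i=0$ is $O(h^{3/2}\rho_0)=O(hq)$. The remaining terms give (3.9) with
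$$
\Pi_i=\big\langle D\mathcal Ku(t_i),h^{-1}D(\bar y_i-e_i)\big\rangle+\tfrac16\big\langle D^3u(t_i),D^3\bar y_i\big\rangle .
$$
For a bounded Lipschitz vector field $\varphi$ and $f\in H^1(\mu_t)$, Gaussian integration by parts gives
$$
\langle\varphi,Df\rangle_{\mu_t}=\langle\varphi\cdot x/t-\operatorname{div}\varphi,f\rangle_{\mu_t}.
$$
This is $O(t^{-1/2}\|f\|_{\mu_t})$, and it is $O(\|f\|_{\mu_t})$ if $\varphi(0)=0$. By (3.7), both $h^{-1}\|\bar y_i-e_i\|$ and $\|D^2\bar y_i\|$ are at most $C(\|D^2e_i\|+\rho_i)$. This proves (3.10).

In the linear case,
$$
h^{-1}(\bar y_i-e_i)=r_i+K:D^2e_i=K:D^2\bar y_i+O_{L^2}(\rho_i). \tag{3.12}
$$
The last term lies in $H^1(\mu_{t_i})$ and contributes $O(t_i^{-1/2}\rho_i)$ to $\Pi_i$. What remains is the pairing of $D^3\bar y_i$ with a uniformly bounded, uniformly Lipschitz tensor field. The value of this field at $x=0$ contributes $O(m_i)$, and the rest contributes $O(\|D^2\bar y_i\|)$. ∎

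### 3.3. Logarithmic stability

Assumption 2.1 holds in this subsection. We represent functions by the Taylor series of their heat transforms.

Give polynomials in $z\in\mathbb R^d$ the inner product in which monomials are orthogonal and $|z^\gamma|^2=\gamma!$. The adjoint of $\partial_j$ is then multiplication by $z_j$. For a formal series $U=\sum_nU_n$, with $U_n$ homogeneous of degree $n$, set
$$
[U]_t^2=\sum_nt^n|U_n|^2 .
$$
This quantity increases with $t$. The Hermite expansion gives the Segal–Bargmann isometry $[P_tf]_t=\|f\|_{\mu_t}$, and $P_t$ commutes with derivatives that lie in $L^2(\mu_t)$. We also have
$$
|D^kU_n|^2=\frac{n!}{(n-k)!}|U_n|^2\quad(n\ge k),\qquad
[U]_{t+h}^2=\sum_k\frac{h^k}{k!}[D^kU]_t^2. \tag{3.13}
$$

Let $S=\sum_jb_j\partial_j^2$. For $Q$ homogeneous of degree $n$, we have $\sum_j|z_jQ|^2=(n+d)|Q|^2$. Applying Cauchy–Schwarz to $\langle SU_{n+2},Q\rangle=\sum_jb_j\langle\partial_jU_{n+2},z_jQ\rangle$ gives
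$$
|SU_{n+2}|\le b(n+d+2)|U_{n+2}|. \tag{3.14}
$$
Equations for series are understood degree by degree. The next lemma is proved in Appendix A.1.

**Lemma 3.8.** *If the right side below is finite, there is a distributional solution of $R_t+SR=f$ on $(0,\infty)$ with*
$$
\int_0^\infty t^{2d}[R]_t^2\,dt\le\int_0^\infty t^{2d+2}[f]_t^2\,dt .
$$

The following estimate is the source of the exponent $\beta$ in the upper bounds.

**Proposition 3.9.** *Let $T\in[\frac12,1]$, $L\ge1$ and $\tau=L^{-\beta}$. Let $U_n\in H^1_{\rm loc}((0,T])$ for every $n$, and put $f=U_t+SU$. Suppose that*
$$
\int_0^T[D^3U]_t^2\,dt\le1,\qquad
\int_0^T[f]_t^2\,dt+[U(T)]_T^2+[DU(T)]_T^2\le e^{-2L}.
$$
*Then, with $C$ depending only on $A$ and $d$,*
$$
\int_0^T[J^2U]_t^2\,dt\le C\tau,\qquad \int_0^Tt^2|D^3U(t,0)|^2\,dt\le C\tau^2. \tag{3.15}
$$

*Proof.* *Removing the source.* Let $\bar U=U-U(T)$ on $(0,T)$, and extend it by zero to $(0,\infty)$. By (3.13) and (3.14),
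$$
\int_0^T[SU(T)]_t^2\,dt\le C[DU(T)]_T^2 .
$$
Lemma 3.8, applied to $\bar U_t+S\bar U$, therefore gives a decomposition
$$
\bar U=H+R,\qquad H_t+SH=0\ \text{ on }(0,\infty),\qquad \int_0^\infty t^{2d}[R]_t^2\,dt\le Ce^{-2L}.
$$
Since $H_n'=-SH_{n+2}$, each $H_n$ is smooth in time.

For $n\ge3$ put $\eta_n(t)=t^{(n-2)/2}H_n(t)$. Then $\int|\eta_n|^2dt/t=\int t^{n-3}|H_n|^2dt$. Over $(\tau,\infty)$ this integral is at most $C+C\tau^{-2d-3}e^{-2L}\le C$. Over $(1,\infty)$ it is at most $Ce^{-2L}$. Moreover,
$$
t\eta_n'=\tfrac{n-2}2\eta_n-S\eta_{n+2}.
$$
The one-dimensional Sobolev inequality in the variable $\log t$ and (3.14) now give
$$
|\eta_n(t)|\le C\sqrt n\quad(t\ge\tau),\qquad |\eta_n(t)|\le C\sqrt n\,e^{-L}\quad(t\ge1). \tag{3.16}
$$

*Analyticity in a sector.* Set $m=(n+d+4)/2$, and let $(m)_k$ denote the rising factorial. Since $H_n^{(k)}=(-S)^kH_{n+2k}$, the bounds (3.14) and (3.16) yield, for $t\ge\tau$,
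$$
t^{(n-2)/2}|H_n^{(k)}(t)|\le C\sqrt{n+2k}\,(m-1)_k(2b/t)^k\le Cm\,(m)_k(2b/t)^k .
$$
Thus $H_n$ is real analytic on $(\tau,\infty)$. Its Taylor series at $t$ converges in the disk $|\zeta-t|<t/(2b)=t\sin\alpha$, where
$$
t^{(n-2)/2}|H_n(\zeta)|\le Cm\,(1-2b|\zeta-t|/t)^{-m}.
$$
These extensions agree on overlaps by the identity theorem.

Given $\zeta=re^{i\theta}$ with $r>\tau$ and $|\theta|<\alpha$, choose $t=r/\cos\theta$. Then $t\ge r$ and $|\zeta-t|=t|\sin\theta|$. Since $\alpha<\pi/2$, we have $1-|\sin\theta|/\sin\alpha\ge C^{-1}\cos(\theta/\beta)$. In the variable $\sigma=\zeta^{1/\beta}$, we obtain
$$
|\eta_n(\sigma^\beta)|\le C^n\Big(\frac{|\sigma|}{\operatorname{Re}\sigma}\Big)^m,\qquad \operatorname{Re}\sigma>0,\quad|\sigma|>1/L. \tag{3.17}
$$
For $|\sigma|\ge1$, the second bound in (3.16) gives an additional factor $e^{-L}$.

*Propagation of smallness.* Let $4\tau\le t\le1$ and $\sigma_0=t^{1/\beta}$. Consider the holomorphic function
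$$
\sigma\longmapsto e^{L(\sigma-\sigma_0/2)}\Big(\frac{\sigma_0}{2\sigma}\Big)^m\eta_n(\sigma^\beta)
$$
on the half-disk $\operatorname{Re}\sigma\ge\sigma_0/2$, $|\sigma-\sigma_0/2|\le1$. By (3.17), it is bounded by $C^n$ on the diameter. The same bound holds on the arc, because $|\sigma|\ge1$ there. The maximum principle at $\sigma_0$ gives
$$
|\eta_n(t)|^2\le C^n\exp\big(-(t/\tau)^{1/\beta}\big),\qquad 4\tau\le t\le1. \tag{3.18}
$$

*Summation over degrees.* We claim that
$$
\Sigma:=\sum_{n\ge3}\int_0^T(t/n)^2[D^3U_n]_t^2\,dt\le C\tau^2. \tag{3.19}
$$
The region $t\le2n\tau$ contributes at most $4\tau^2$. In the remaining region, $t>6\tau$ and $n<t/\tau$. There the integrand is at most
$$
nt^{n-1}|U_n|^2\le3nt|\eta_n|^2+3\tau^{-1}\big([R_n]_t^2+[U_n(T)]_t^2\big).
$$
The terms in parentheses contribute at most $C\tau^{-2d-1}e^{-2L}\le C\tau^2$. By (3.18), the first term contributes at most
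$$
C\tau^2\int_0^\infty x\,e^{Cx-x^{1/\beta}}dx .
$$
This integral is finite because $\beta<1$, which proves (3.19).

The term $n=3$ in (3.19) gives the second bound in (3.15). By (3.13) and Cauchy–Schwarz,
$$
\sum_{n\ge3}\int_0^T[J^2U_n]_t^2\,dt\le\sum_{n\ge3}\int_0^T\frac{3t}{n-2}[D^3U_n]_t^2\,dt\le9\Sigma^{1/2}\le C\tau .
$$
For $n\le2$, Hardy's inequality and $U_n'=f_n-SU_{n+2}$ give
$$
\int_0^T|U_n|^2dt\le2|U_n(T)|^2+8\int_0^Tt^2|U_n'|^2dt\le Ce^{-2L}+C\int_0^T[D^2U_{n+2}]_t^2\,dt .
$$
Using this first for $n=1,2$ and then for $n=0$ completes (3.15). ∎

To apply the proposition to arbitrary layers, we use the third derivatives that the loss itself controls in (3.7).

**Lemma 3.10.** *Every admissible $V$ satisfies*
$$
\|J^2e\|_{\nu,h}^2\le C\tau_h\frac{q^2}h,\qquad
h\sum_{i=1}^{N-1}(\tau_h+t_i)^2m_i^2\le C\tau_h^2\frac{q^2}h. \tag{3.20}
$$

*Proof.* Both sides are quadratic in $e$. It therefore suffices to assume $q^2\le h$ and to bound the left sides by $C\tau_h$ and $C\tau_h^2$.

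*Interpolation.* Let $Y_i=P_{t_i}y_i$ for $1\le i\le N$, so that $Y_{i+1}=P_{t_i}\bar y_i$. For $1\le i<N$, the definition of $r_i$ gives
$$
G_i:=h^{-1}(Y_{i+1}-Y_i)+SY_{i+1}=P_{t_i}\big(r_i+S(\bar y_i-e_i)\big).
$$
By (3.7),
$$
[G_i]_{t_i}+\sqrt h\,[D^3Y_{i+1}]_{t_i}+h[D^4Y_{i+1}]_{t_i}\le C\rho_i. \tag{3.21}
$$
Since $Y_{i+1}-Y_i=h(G_i-SY_{i+1})$, (3.13) also gives $[D^2(Y_{i+1}-Y_i)]_{t_{i-1}}\le C\rho_i$.

Let $U$ be piecewise affine on $[0,T]$, $T=1-2h$, with $U(t_{i-2})=Y_i$ for $2\le i\le N$. This shift allows us to use the monotonicity of $[\cdot]_t$. On $(t_{i-2},t_{i-1})$,
$$
[U_t+SU]_t\le C\rho_i,\qquad [D^3U]_t\le Ch^{-1/2}(\rho_{i-1}+\rho_i).
$$
Also $U(T)=(1+h\varpi A:D^2)P_1e_N$, so (3.13) gives $[U(T)]_T+[DU(T)]_T\le C\sqrt h$. Proposition 3.9 applies to a fixed multiple of $U$, with $L=\frac12\log(1/h)$.

*Return to the nodes.* An affine Hilbert-space-valued function on an interval of length $h$ satisfies $h|f(\text{endpoint})|^2\le4\int|f|^2$. For $i\ge1$, $Y_{i+1}$ is an endpoint value of a cell on which $t\ge t_i':=(t_i-2h)_+$. Each cell is used at most twice. Hence (3.15) gives
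$$
h\sum_{i=1}^{N-1}[J^2Y_{i+1}]_{t_i'}^2\le C\tau_h,\qquad h\sum_{i=1}^{N-1}(t_i')^2m_i^2\le C\tau_h^2,
$$
where we used $m_i=|D^3Y_{i+1}(0)|$. Since $h\sum_im_i^2\le C$ by (3.21), the second bound in (3.20) follows.

To replace $t_i'$ by $t_i$ in the first sum, split $Y_{i+1}$ by degree.

- For $n\le2$, the norms $[J^2\,\cdot\,]_t$ with $0\le t\le1$ are uniformly equivalent.
- For $3\le n\le t_i/\tau_h$, we have $(t_i/t_i')^n\le e^{4h/\tau_h}\le C$.
- For all other $n$, (3.13) gives $[J^2\,\cdot\,]_{t_i}^2\le9\tau_h[D^3\,\cdot\,]_{t_i}^2$, and (3.21) applies.

Thus $h\sum_{i=1}^{N-1}\|J^2\bar y_i\|^2\le C\tau_h$.

At the initial node, $\bar y_0=Y_1=Y_2-hG_1+hSY_2$. By (3.13) and (3.21), $|J^2\bar y_0(0)|\le C(\|J^2\bar y_1\|+\rho_1)$. Finally, (3.7) and the first equality in (3.12) give $\|J^2e_i\|\le C(\|J^2\bar y_i\|+\rho_i)$ for $0\le i<N$. This proves the first bound. ∎

### 3.4. Perturbations with exponentially small residual

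We now construct perturbations that act on the time scale in (3.18).

**Lemma 3.11.** *Suppose Assumption 2.3 holds, together with Assumption 2.1 or 2.2. There are $C,\gamma>0$ and scales $\tau=\tau(L)$, with $\tau\asymp L^{-\beta}$ in the first case and $\tau=L^{-7}$ in the second, with the following property. For each fixed $a\in(0,1]$ and all large $L$, there is a regular $w$ with $w(1)=0$ and*
$$
\|\partial_t^jD^kw(t)\|_{\mu_t}\le Ca\,\tau^{(3-2j-k)/2}(1+t/\tau)^{-2},\qquad 2j+k\le5, \tag{3.22}
$$
$$
\sup_t\|\mathcal R(u+w)(t)\|_{\mu_t}\le e^{-L}, \tag{3.23}
$$
$$
\langle\mathcal Bu,\mathcal Bw\rangle_\nu=-a\tau(\gamma+o(1))\qquad(L\to\infty). \tag{3.24}
$$
*Under Assumption 2.1 alone, there is a regular $w$ with $w(1)=0$ that satisfies (3.22) for $a=1$, (3.23), and $\|D^2w\|_\nu\ge\tau/C$.*

*Proof.* *Rescaling.* Fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. We will construct times $t_L\to\infty$ with $\tau(t_L+1)\le1$, and profiles $\Phi$ on $[0,t_L+1]\times\mathbb R^d$, such that
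$$
\|\partial_t^jD^k\Phi(t)\|_{\mu_t}\le C(1+t)^{-2}\quad(2j+k\le5),\qquad
\int_0^{t_L}\mathcal Bu(0,0)\cdot\mathbb E\,\mathcal B\Phi(t,W_t)\,dt\to-\gamma. \tag{3.25}
$$
Set
$$
w(t,x)=a\tau^{3/2}\chi(t/\tau-t_L)\,\Phi(t/\tau,x/\sqrt\tau). \tag{3.26}
$$
Then (3.22) follows by scaling. Replacing $\mathcal Bu(t,W_t)$ by $\mathcal Bu(0,0)$ in (3.24) costs at most $Ca\int_0^1\sqrt t\,(1+t/\tau)^{-2}dt=O(a\tau^{3/2})$. The cutoff interval contributes $O(a\tau t_L^{-2})$. Since $\mathcal B$ is homogeneous of parabolic order three, (3.25) gives (3.24).

It remains to construct $\Phi$ and verify (3.23). We treat the linear case here and the nonlinear case in Appendix A.2.

*A one-dimensional profile.* Set $\theta_0=\pi/4-\alpha/2$ and $p=\pi/(2\theta_0)$. Then $b\cos2\theta_0=\frac12$ and $1-2/p=\beta$. For $\zeta=re^{i\theta}$ with $|\theta|\le\theta_0$,
$$
\|e^{\zeta x_1-c\zeta^2t}\|_{\mu_t}=e^{-btr^2(\cos2\theta-\cos2\theta_0)}\le e^{-\kappa tr^2\cos p\theta} \tag{3.27}
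$$
for some $\kappa>0$. Indeed, $(\cos2\theta-\cos2\theta_0)/\cos p\theta$ extends to a positive continuous function on $[-\theta_0,\theta_0]$.

Let $\varrho=(2L)^{1/p}$. Let $\mathcal C$ consist of the two segments from $\varrho e^{-i\theta_0}$ through $0$ to $\varrho e^{i\theta_0}$. With $\sigma=\zeta^p$, define
$$
\phi(t,x_1)=\frac1{2\pi i}\int_{\mathcal C}e^{\zeta x_1-c\zeta^2t}\psi(\zeta)\,d\zeta,\qquad
\psi(\zeta)=\frac{p\,\zeta^{p-2}}{(1+\sigma)^6}\exp\Big(\sigma+\frac{\sigma^2}{2L}\Big).
$$
This function is real and smooth, and it solves $\phi_t+c\,\partial_1^2\phi=0$. In the sector $r\le\varrho$, $|\theta|\le\theta_0$, we have
$$
\operatorname{Re}\Big(\sigma+\frac{\sigma^2}{2L}\Big)\le3\operatorname{Re}\sigma-\frac{r^{2p}}{2L},\qquad |1+\sigma|\ge\max(1,r^p).
$$
By (3.27), the $L^2(\mu_t)$ norm of the integrand is therefore at most
$$
p\,r^{p-2}\max(1,r)^{-6p}e^{-r^{2p}/(2L)}
$$
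on the two segments, and also on every arc of radius $r\le\varrho$ with $3r^{p-2}\le\kappa t$.

Put $t_L=3\varrho^{p-2}/\kappa\asymp L^\beta$ and $\tau=1/(t_L+1)$. By Cauchy's theorem, we may replace the inner part of $\mathcal C$ by the arc of radius $r=\min\{\varrho,(\kappa t/3)^{1/(p-2)}\}$. For $k\le8$ this gives
$$
\|\partial_1^k\phi(t)\|_{\mu_t}\le
\begin{cases}
C\max(1,r)^{7-5p}\le C(1+t)^{-5},&t\le t_L,\\
Ce^{-2L},&t\ge t_L .
\end{cases}\tag{3.28}
$$

*Pairing with the cubic form.* Write $\Theta(\xi_1,\xi')=\sum_{l=0}^3\xi_1^{3-l}\Theta_l(\xi')$. Let $l$ be the least index with $\Theta_l\not\equiv0$, and fix $\xi'$ with $\Theta_l(\xi')\ne0$. Write $A=\operatorname{diag}(c,A')$, and let $Q(t,x')$ be the coefficient of $\epsilon^l$ in $\exp(\epsilon\xi'\cdot x'-\epsilon^2t\,\xi'^\top A'\xi')$. For $d=1$, we have $l=0$ and $Q=1$. Set
$$
\Phi=-\Theta_l(\xi')^{-1}\,Q\,\partial_1^l\phi .
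$$
Then $\Phi_t+A:D^2\Phi=0$. The derivatives of $Q$ have $L^2(\mu_t)$ norms at most $C(1+t)^{3/2}$. Thus (3.28) and the independence of the coordinates give the first part of (3.25). The residual of $u+w$ comes only from $\chi'$ and has norm at most $CL^2e^{-2L}$. This proves (3.23).

The equation for $\Phi$ gives $\mathcal K\Phi=K:D^2\Phi$, so $\mathcal Bu(0,0)\cdot\mathcal B\Phi=\Theta(D)\Phi$. For complex $\xi$,
$$
\mathbb E\big[\Theta(D)e^{\xi\cdot x-t\xi^\top A\xi}\big|_{x=W_t}\big]=\Theta(\xi)\,e^{-t\xi^\top(A-I/2)\xi}.
$$
Take $\xi=(\zeta,\epsilon\xi')$. By the minimality of $l$, the coefficient of $\epsilon^l$ is $\Theta_l(\xi')\zeta^{3-l}e^{-b\zeta^2t}$. Consequently,
$$
\begin{aligned}
\int_0^{t_L}\mathbb E\,\Theta(D)\Phi(t,W_t)\,dt
&=-\frac1{2\pi ib}\int_{\mathcal C}\zeta\psi(\zeta)\big(1-e^{-b\zeta^2t_L}\big)d\zeta\\
&\longrightarrow-\frac1{2\pi ib}\int_{-i\infty}^{i\infty}\frac{e^\sigma\,d\sigma}{(1+\sigma)^6}=-\frac1{120\,e\,b}.
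\end{aligned}\tag{3.29}
$$
Dominated convergence applies because $\sigma$ is imaginary and $\operatorname{Re}\zeta^2>0$ on $\mathcal C\setminus\{0\}$. This completes (3.25).

For the last assertion, carry out the construction with the form $\xi_1^3$ in place of $\Theta$. By (3.28), a fixed interval $(1/R,R)$ carries at least half of the limit in (3.29) for all large $L$. Since $|\mathbb E\partial_1^3\Phi(t,W_t)|\le t^{-1/2}\|\partial_1^2\Phi(t)\|_{\mu_t}$, we get $\int_0^{t_L}\|D^2\Phi\|_{\mu_t}^2dt\ge1/C$. Rescaling gives $\|D^2w\|_\nu\ge\tau/C$. ∎

*Proof of Theorem 3.2.* Inequality (3.3) follows from (3.8) and (3.20).

For the upper bound in (3.2), we use two facts from [14, Lemma B.1 and (4.21)]. Restrictions of $C_c^\infty(\mathbb R^{d+1})$ functions are dense for the norm $E$, and the terminal trace into $H^2(\mu_1)$ is bounded for this norm. We may therefore assume that $v-u$ is such a function. The series $U(t)=P_t(v-u)(t)$ satisfies $U_t+SU=P_t\mathcal R(v)$. Proposition 3.9, applied to a fixed multiple of $U$ with $L=\log(1/\varepsilon)$, bounds $\|J^2(v-u)\|_\nu$. The equation then bounds the time derivative.

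For the lower bounds, take $w$ from the last assertion of Lemma 3.11. By (3.22), $E(w)\le C\sqrt\tau$. For a small fixed $a_0\in(0,1]$, the function $v=u+a_0\tau^{-1/2}w$ thus satisfies
$$
E(v-u)\le1,\qquad \|D^2(v-u)\|_\nu\ge\sqrt\tau/C,\qquad \sup_t\|\mathcal R(v)\|_{\mu_t}\le\tau^{-1/2}e^{-L}.
$$
The choice $L=2\log(1/\varepsilon)$ proves (3.2). We also have $M(v)\le C\tau^{-3/2}$ and $\|\mathcal Bv\|_\nu\le C$. With $L=\log(1/h)$, the bounds (2.2), (3.5) and (3.6) give the last assertion of the theorem. ∎

### 3.5. Errors of near-minimizers

Put $L=\log(1/h)$. We repeatedly use $h\sum_{i=1}^{N-1}t_i^{-1}\le1+L$.

*Proof of Theorem 3.1.* *Lowering the loss.* Let $v_h=u+w$, with $w$ from Lemma 3.11. By (3.22), $M(v_h)\le C/\tau$ and $\|\mathcal Bw\|_\nu^2\le Ca^2\tau$. The budget bound follows from (2.2), (3.22) and (3.23). Lemma 3.6 and (3.24) give
$$
\begin{aligned}
\mathcal L_h(v_h)-\mathcal L_h(u)
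&=h\big(2\langle\mathcal Bu,\mathcal Bw\rangle_\nu+\|\mathcal Bw\|_\nu^2\big)+O(h^{3/2}/\tau)\\
&\le h\tau\big(-2a\gamma+Ca^2+o(1)\big).
\end{aligned}
$$
Fixing $a$ sufficiently small proves the first assertion.

*The upper bound.* Let $\mathcal L_h(V)\le\mathcal L_h(u)$ and put $\bar q=q/\sqrt h$. Cauchy–Schwarz and (3.20) give
$$
h\sum_{i\ge1}m_i\le C\tau_h\bar q\,\Big(h\sum_{i\ge1}(\tau_h+t_i)^{-2}\Big)^{1/2}\le C\sqrt{\tau_h}\,\bar q. \tag{3.30}
$$
By (3.9), (3.11) and (3.20),
$$
\bar q^2\le C\big(\sqrt{\tau_h}+\sqrt{hL}\big)\bar q .
$$
Hence $\bar q\le C\sqrt{\tau_h}$, and (3.20) gives $\|J^2e\|_{\nu,h}\le C\tau_h$.

*The lower bound.* Now suppose $\mathcal L_h(V)\le\mathcal L_h(u)-\delta h\tau_h$, and fix $R\ge2$. For $t_i\in[\tau_h/R,R\tau_h]$, use (3.10). Over these indices, $h\sum t_i^{-1}\le C\log R$.

For the other indices, use (3.11). Over these, $h\sum(\tau_h+t_i)^{-2}\le C/(R\tau_h)$, so the argument for (3.30) gives $h\sum m_i\le C\tau_h/\sqrt R$. Substitution in (3.9) yields
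$$
\delta\tau_h\le\frac{C\tau_h}{\sqrt R}+C\sqrt{\log R}\,\|D^2e\|_{\nu,h}+C\sqrt{hL}.
$$
Choosing $R$ large and then $h$ small proves (3.1). ∎

*Proof of Theorem 3.3.* The first assertion follows from the same loss comparison, now with $\tau=L^{-7}$. Suppose $\mathcal L_h(V)\le\mathcal L_h(u)-\delta hL^{-7}$. Then $q\le C\sqrt h$ by (3.8). Equations (3.9) and (3.10) give
$$
\delta L^{-7}\le C\sqrt L\,\big(\|D^2e\|_{\nu,h}+\sqrt h\big).
$$
This implies (3.4) for small $h$. ∎

*Proof of Corollary 3.4.* It suffices to show $\inf_{\mathcal M_h}\mathcal L_h\le\mathcal L_h(v_h)$, where $v_h$ is the function in the first assertion of the relevant theorem. Take $M_0>\sup_h\mathfrak E_h(v_h)$. Without the network restriction, $v_h$ belongs to the class.

For networks we use [14, Lemma B.1 and the network realization in the proof of Theorem 4.4]. For fixed $h$, these show that a finite-energy function with continuous spatial jet and terminal value $g$ is a limit of two-hidden-layer tanh outputs of either form. The convergence holds in $E$ and, for the jets, in every $L^2(\mu_{t_i})$. Both $\mathcal L_h$ and $\mathfrak E_h$ are continuous under this convergence. ∎

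## 4. Conclusions

For Brownian sampling from a point, crossing the strict upper gap changes the attainable accuracy of the quadratic stochastic residual. For constant-coefficient linear equations with $c>1$, the regularity budget gives only logarithmic stability. Accurate minimization of the population loss gives the exact rate $(\log1/h)^{-\beta}$ for smooth nondegenerate solutions. Thus the restrictions in [14] cannot simply be removed by a better analysis of the same objective.

These results are asymptotic and do not predict the errors of fixed-width networks on a given grid. The exponent $8$ in the nonlinear bound is not claimed to be optimal. We have not treated the borderline $c=1$, other initial laws, or the rate of exactly trained backward regression.

## Appendix A. Remaining proofs

### A.1. A weighted right inverse

*Proof of Lemma 3.8.* Let $\mathsf N=\sum_jz_j\partial_j$ and $\mathsf G=S-\frac12\mathsf N-d$. Set $\tilde R_n=t^{n/2+d}R_n$ and $\tilde f_n=t^{n/2+d}f_n$. The equation becomes
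$$
\mathsf T\tilde R=\tilde f,\qquad \mathsf T=\partial_t+t^{-1}\mathsf G .
$$
We work with the norm $\|\varphi\|^2=\sum_n\int_0^\infty|\varphi_n|^2dt$.

The commutation relations are $[S,\mathsf N]=2S$, $[\mathsf N,S^*]=2S^*$ and $[S,S^*]=\sum_jb_j^2(4z_j\partial_j+2)$. They give
$$
\begin{aligned}
t^2[\mathsf T,\mathsf T^*]&=[\mathsf G,\mathsf G^*]-\mathsf G-\mathsf G^*
=[S,S^*]-2(S+S^*)+\mathsf N+2d\\
&=\sum_j(2b_j\partial_j-z_j)^*(2b_j\partial_j-z_j)+2\sum_jb_j^2+d .
\end{aligned}
$$
Hence $\|\mathsf T^*\varphi\|\ge\|\varphi/t\|$ whenever $\varphi$ has finitely many nonzero components, each in $C_c^\infty(0,\infty)$. The functional $\mathsf T^*\varphi\mapsto\langle\tilde f,\varphi\rangle$ is therefore well defined and has norm at most $\|t\tilde f\|$. The Hahn–Banach and Riesz theorems give a solution with $\|\tilde R\|\le\|t\tilde f\|$. ∎

### A.2. The nonlinear perturbation

*Proof of Lemma 3.11 under Assumption 2.2.* We construct a travelling wave for the equation frozen at the origin and correct it by contraction. Put $\tau=L^{-7}$, $\epsilon=a\sqrt\tau$ and $\Gamma_0=D^2u(0,0)$. Below, $(t,x)$ are the rescaled variables of (3.26). Constants are independent of $a$ and $L$.

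*The travelling wave.* Since $\Theta$ is odd and nonzero, there is a unit vector $\mathbf e$ with $\Theta(\mathbf e)<0$. Set
$$
f(y)=F(\Gamma_0+y\,\mathbf e\otimes\mathbf e)-F(\Gamma_0),\qquad\text{so that }\lambda\le f'\le\Lambda .
$$
Let $y(\xi)$ solve $y'=y/f'(y)$ on $\mathbb R$ with $y(0)=\epsilon$. Define $\Psi=f(y)$ and $G(\xi)=\int_{-\infty}^\xi\Psi$. Then
$$
0<y\le\epsilon(e^{\xi/\lambda}+e^{\xi/\Lambda}),\qquad \lambda y\le\Psi\le\Lambda y,\qquad \Psi'=y,\qquad 0<G\le\Lambda^2y. \tag{A.1}
$$
Assumption 2.2 bounds $(y\,d/dy)^kf'$ for every $k$, so $|y^{(k)}|\le C_ky$. With $\xi=\mathbf e\cdot x-t$, the function $G$ solves
$$
G_t+F(\Gamma_0+D^2G)-F(\Gamma_0)=0 .
$$
For $l>1$ we have $\|e^{\xi/l}\|_{\mu_t}=e^{-t(l-1)/l^2}$. Hence
$$
\|y\|_{\mu_t}\le2\epsilon e^{-\kappa t} \tag{A.2}
$$
for some $\kappa>0$. Set $t_L=2L/\kappa$.

*The equation for the correction.* Let $\Gamma(t,x)=D^2u(\tau t,\sqrt\tau x)$. Obtain $\tilde\Gamma-\Gamma_0$ by smoothly cutting off $\Gamma-\Gamma_0$ between $|x|=C_0L$ and $|x|=2C_0L$. The constant $C_0$ is fixed below and depends only on $\kappa$. On $[0,t_L+2]\times\mathbb R^d$, the function $\tilde\Gamma-\Gamma_0$ and each of its derivatives are $O(\sqrt\tau L)=O(L^{-5/2})$.

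We seek $\Omega=G+\Psi z$ satisfying
$$
\Omega_t+F(\tilde\Gamma+D^2\Omega)-F(\tilde\Gamma)=0,\qquad 0\le t\le t_L+1. \tag{A.3}
$$
Write $\mathcal Dz=\Psi^{-1}D^2(\Psi z)$. This operator has coefficients in $C_b^\infty$. Define
$$
\mathcal A(\xi)=F_\Gamma(\Gamma_0+y\,\mathbf e\otimes\mathbf e),\qquad
\mathcal E(\xi,\Gamma',P)=\frac{F(\Gamma'+y\,\mathbf e\otimes\mathbf e+\Psi P)-F(\Gamma')}{\Psi}-1-\mathcal A:P .
$$
The identity $f'(y)y'=y$ cancels the linear zeroth-order term, and (A.3) becomes
$$
z_t+\mathcal A:D^2z+2(y/\Psi)\,\mathcal A\mathbf e\cdot Dz=-\mathcal E(\xi,\tilde\Gamma,\mathcal Dz). \tag{A.4}
$$

Both $\mathcal E$ and $\mathcal E_P$ vanish at $(\xi,\Gamma_0,0)$. We claim that all derivatives of $\mathcal E$ are bounded on the set $|\Gamma'-\Gamma_0|\le1$, $|P|\le1/(2\Lambda)$. On this set, the matrix $y\,\mathbf e\otimes\mathbf e+\Psi P$ has norm comparable to $y$, and each of its derivatives is $O(y)$. A derivative of the numerator that involves $\xi$ or $P$ is thus a sum of terms $O(y^k(1+y)^{1-k})$ with $k\ge1$, and so is $O(y)$. Pure $\Gamma'$ derivatives are $O(y)$ by the mean value theorem. Derivatives of $1/\Psi$ are $O(1/y)$, and those of $\mathcal A$ are bounded. This proves the claim.

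*Contraction.* Let $\mathcal C^k$ be the parabolic Hölder space of order $k+\frac12$ on $[0,t_L+2]\times\mathbb R^d$. Consider the linear operator on the left of (A.4), with source $\chi(t-t_L-1)f_0$, $f_0\in\mathcal C^3$, and zero data at $t_L+2$. Its coefficients are uniformly elliptic and bounded with all derivatives.

We use solvability of the Cauchy problem and the interior Schauder estimates on unit cylinders [8, Chapter IV, Theorems 5.1 and 10.1]. After extending by zero to later times, they give a solution with
$$
\|z\|_{\mathcal C^5}\le C\big(\|f_0\|_{\mathcal C^3}+\|z\|_\infty\big)\le CL\|f_0\|_{\mathcal C^3}.
$$
The last inequality is the maximum principle.

On the ball $\|z\|_{\mathcal C^5}\le L^{-5/4}$, Taylor's formula and the algebra property of $\mathcal C^3$ give
$$
\|\mathcal E(\xi,\tilde\Gamma,\mathcal Dz)\|_{\mathcal C^3}\le CL^{-5/2}.
$$
They also show that this map from $\mathcal C^5$ to $\mathcal C^3$ has Lipschitz constant at most $CL^{-5/4}$. Its composition with the linear solution operator is thus a contraction of the ball for large $L$. The fixed point solves (A.4) for $t\le t_L+1$.

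*Verification.* Set $\Phi=\Omega/\epsilon$. Its derivatives of parabolic order at most five are $O(y/\epsilon)$, so (A.2) gives the first part of (3.25).

Put $c_0=f'(0)$. As $L\to\infty$, we have $z\to0$ in $\mathcal C^5$ and, pointwise, $y/\epsilon\to e^{\xi/c_0}$ and $y'/\epsilon\to c_0^{-1}e^{\xi/c_0}$. Hence
$$
\mathcal Bu(0,0)\cdot\mathcal B\Phi\longrightarrow\Theta(\mathbf e)\,c_0^{-1}e^{\xi/c_0}.
$$
By (A.1) and dominated convergence, the integral in (3.25) tends to $\Theta(\mathbf e)\,c_0/(c_0-\frac12)<0$.

Finally, in the rescaled variables $\mathcal R(u+w)$ is $O(y)$ everywhere. It vanishes for $t\ge t_L+1$. By (A.3), it also vanishes where $t\le t_L$ and $|x|\le C_0L$. For $t_L\le t\le t_L+1$, its norm is at most $Ce^{-2L}$ by (A.2). For $t\le t_L$, its norm is at most
$$
C\|y\|_{L^4(\mu_t)}\,\mathbb P(|W_t|>C_0L)^{1/4}\le C\exp\Big(2t_L-\frac{C_0^2L^2}{16t_L}\Big)\le Ce^{-2L}
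$$
once $C_0$ is sufficiently large. This proves (3.23). ∎
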